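# The Query Complexity of Prior-Independent Matching with Exchangeable Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ items are divided among $n$ agents whose quotas sum to $m$, and that the agents draw additive valuations independently from unknown, agent-specific distributions. Caragiannis, Gkatzelis, and Homrighausen showed that if every favorite bundle is uniformly random, the best distortion achievable from rankings alone is $e/(e-1)$. We study how many value queries it takes to remove this loss. For exchangeable distributions, i.e., those invariant under permutations of the items, we give a deterministic, polynomial-time, prior-independent mechanism that receives the rankings and finds an *exactly optimal* matching with $O(m+n\log^* n)$ queries in expectation. For distortion $1+\varepsilon$, the bound becomes $O(m+n\log^*(1/\varepsilon))$. In one-to-one matching both bounds are asymptotically tight, even for randomized mechanisms that know the distributions. Hence, for large $k$, the optimal one-to-one distortion with $k$ queries per agent on average is $1+1/\mathrm{tower}(\Theta(k))$. Exchangeability matters: if only the favorites are uniform, large one-to-one instances need between $\Omega(1/\varepsilon)$ and $O(1/\varepsilon^3)$ queries per agent.

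## 1 Introduction

In a $\mathbf b$-matching problem, each of $n$ agents may receive up to $b_i$ of $m=\sum_i b_i$ items, and the aim is to maximize the social welfare. Ranking courses or papers is usually much easier than assigning numerical values to them, so mechanisms tend to work with rankings. The factor of welfare lost in this way is the *distortion*.

Caragiannis, Gkatzelis, and Homrighausen [8] recently determined this loss in a stochastic model. Each agent has her own distribution, unknown to the mechanism, and her favorite bundle is uniformly random. The optimal distortion is then $e/(e-1)$, without any normalization of the values. Their lower bound holds even for a known distribution with i.i.d. values. Neither more symmetry nor knowledge of the prior can therefore recover the remaining $1/e$ fraction of the welfare.

The standard remedy is to ask the agents for a few of their values [1]. In the worst case it works slowly: every deterministic one-to-one mechanism that asks each agent $k$ queries has distortion $\Omega(n^{1/k}/k)$ [2]. The model of [8] suggests a more ambitious question.

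> *How many values must a prior-independent mechanism elicit to recover all, or almost all, of the optimal social welfare?*

### 1.1 Our Results

Our main results assume that the agents are independent and that each distribution is *exchangeable*. This includes the basic model of [8], where an agent draws her values i.i.d. from her own distribution. It also allows strong correlation within a valuation vector and arbitrary differences in scale between agents. We count the total number of queries, so some agents may answer more than the average.

**A lower bound (Section 3).** In one-to-one matching, distortion $1+\varepsilon$ requires $\frac14\log^*\min\{n,1/\varepsilon\}-O(1)$ queries per agent on average. This holds for randomized mechanisms and a single, known exchangeable distribution.

**A matching upper bound (Section 4).** Our main result is a deterministic, polynomial-time, prior-independent mechanism for arbitrary quotas. For any $\varepsilon\in[0,1]$, its output is within a factor $1+\varepsilon$ of the optimum on *every* valuation profile. Under exchangeable distributions, its expected number of queries is
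$$O\big(m+n\log^*\min\{n,1/\varepsilon\}\big).$$
In particular, given the rankings, it finds an optimal one-to-one matching after reading $O(n\log^* n)$ of the $n^2$ values. The hidden constants are large, and we do not optimize them.

The iterated logarithm has a simple source. In one-to-one matching, about an $e^{-t}$ fraction of the items appear in nobody's top $t$, and an agent first meets such an item near position $e^t$. For a typical agent, one query at position $t$ can thus settle her ranking from position $t$ to a position exponential in $t$. Which agents are atypical depends on the optimal prices, however, and the mechanism has no budget for recomputing demands as tentative prices change.

**Unbiased favorites (Section 5).** Under the weaker assumption of [8], we achieve distortion $1+\varepsilon$ by asking each agent $i$ only $O(b_i/\varepsilon^3)$ queries. Polynomial dependence on $1/\varepsilon$ is now unavoidable: one-to-one instances require $\Omega(n\min\{n,1/\varepsilon\})$ queries. The two classes of distributions have the same ordinal distortion, but exact optimization costs $\Theta(n\log^* n)$ queries in one and $\Theta(n^2)$ in the other.

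### 1.2 Related Work

Amanatidis et al. introduced value queries to distortion in voting [1] and matching [2, 3]. For constant $k$, Ebadian and Shah [14] obtained the optimal deterministic worst-case bound of $O(n^{1/k})$ for one-to-one matching; see [19] for recent work on this tradeoff. For normalized valuations, Ma et al. [17] achieve distortion $1+\varepsilon$, for fixed $\varepsilon$, with polylogarithmically many threshold queries per agent. These results limit the queries to each agent. Duvignau et al. [12] study approximate assignment with few weight queries in total.

The closest stochastic work besides [8] is by Caragiannis and Fehrs [7], who combine value queries with a known common distribution in voting. For i.i.d. uniform costs, Frieze and Sorkin [15] show that with high probability the optimal assignment uses only edges of cost $O(\log n/n)$. Reading $O(\log n)$ values per agent is therefore enough for that distribution.

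We build on several known ideas. Repeatedly optimizing over upper bounds on unknown weights appears, for example, in [9], and our charging argument is a form of the witness-set method of Bruce et al. [6]. The extreme dual solutions that we use are those of Shapley and Shubik [18]. Lemma 9 adapts the subsampling argument of Clarkson and Shor [10] to random permutations, and conditioning on an optimal basis goes back at least to [13]. The mechanism in Section 5 is an ascending auction [5, 11] that stops early, in the spirit of [4].

## 2 Preliminaries

Agent $i\in[n]$ has an integer quota $b_i\ge1$ and a value $v_{ij}\ge0$ for each item $j\in[m]$, where $m=\sum_i b_i$. We write $b(A)=\sum_{i\in A}b_i$. A matching gives each item to at most one agent, and at most $b_i$ items to agent $i$. Its welfare SW is the total value of its pairs, and OPT is the maximum welfare. If we split agent $i$ into $b_i$ *slots*, some optimal matching is *perfect*, i.e., a bijection from slots to items. By duality, OPT is the value of
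$$\min\ \sum_i b_iu_i+\sum_jp_j\quad\text{subject to}\quad u_i+p_j\ge v_{ij}\ \text{ for all } i,j,\qquad u,p\ge0. \tag{1}$$
We call $p_j$ the price of item $j$.

The agents draw their valuation vectors independently from distributions $F_1,\dots,F_n$ with finite means. They rank the items by decreasing value, breaking ties uniformly at random. Let $r_{ij}$ be the position of $j$ in the ranking of $i$, and let $a_i(1)\ge\dots\ge a_i(m)$ be her *sorted values*, so that $v_{ij}=a_i(r_{ij})$.

Following [8], $F_i$ has *unbiased favorites* (UF) if the top $b_i$ items form a uniformly random set. It is *exchangeable* if it is invariant under permutations of the items. Under exchangeability, the rankings are independent uniform permutations even after conditioning on all sorted values.

A mechanism receives the quotas and the rankings, and may adaptively query values $v_{ij}$. Repeated queries are free. The mechanism is *prior-independent* if it does not use the $F_i$. Its distortion over a class of distributions is the supremum of $\mathbb E[\mathrm{OPT}]/\mathbb E[\mathrm{SW}]$. We set $\mathrm{tower}(0)=1$ and $\mathrm{tower}(k+1)=2^{\mathrm{tower}(k)}$, and let $\log^*x$ be the least $k$ with $\mathrm{tower}(k)\ge x$. We read $1/0$ as $\infty$.

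A pair $(i,j)$ is *$t$-short* if $r_{ij}\le tb_i$, and *$t$-long* otherwise. The agents who have $t$-long pairs form the set $N_t=\{i:tb_i<m\}$.

For real $0<x\le m$, let $\phi(x)=x\ln(em/x)$, an increasing function. There are at most $e^{\phi(x)}$ item sets of size at most $x$. Viewing agents as sets of slots, the same bound holds for agent sets with $b(A)\le x$.

Both our lower and upper bounds use the following expansion property.

**Lemma 1.** *Let $\rho\ge10$, and let $D$ be an integer with $\rho^3\le D<m$. Let $\Gamma(A)$ be the set of items that form a $D$-short pair with some agent of $A$. For independent uniform rankings, with probability at least $1-1/m$, every $A\subseteq N_D$ satisfies*
$$|\Gamma(A)|\ge\min\{\rho\,b(A),(1-1/\rho)m\}.$$

*Proof.* Fix $q=b(A)\ge1$. Put $z=\lfloor\min\{\rho q,(1-1/\rho)m\}\rfloor$ and $y=\ln(m/z)$, so that $y\ge\max\{1/\rho,\ln(m/(\rho q))\}$. For a given $A$ and a given set of $z$ items, the probability that this set contains $\Gamma(A)$ is at most $e^{-Dqy}$. The logarithm of the number of choices is at most
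$$\phi(q)+\phi(z)\le q(y+\ln(e\rho))+\rho q(1+y)\le3\rho^2qy\le Dqy/2.$$
If $q\le m^{1/3}$, then $y\ge\frac13\ln m$. Otherwise $Dqy\ge100m^{1/3}$. In both cases $e^{-Dqy/2}\le m^{-2}$, and we sum over $q$. ∎

## 3 A Lower Bound for One-to-One Matching

**Theorem 2.** *For every $n$ and $\varepsilon\in[0,1]$, there is an exchangeable distribution, shared by all agents of a one-to-one instance, on which any randomized mechanism with distortion at most $1+\varepsilon$ makes at least $\left(\frac14\log^*\min\{n,1/\varepsilon\}-O(1)\right)n$ queries in expectation, even if it knows the distribution.*

*Proof.* We hide small bonuses in the valuations. The first step is stated in a general form, because we reuse it in Section 5.

Draw a ranking profile. Suppose that each ranking determines a partition of itself into intervals, called *cells*, some of which are *eligible*. The cells have nonnegative integer base values that strictly decrease along the ranking. Put each eligible cell in a set $\Theta$ independently with probability $\eta$. The value of a pair is the base value of its cell, plus $1/2$ if the cell belongs to $\Theta$.

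Let $W(\Theta')$ be the optimal welfare when the bonus set is $\Theta'$. An eligible cell $c$ is *useful* for $\Theta'$ if $W(\Theta'\cup\{c\})\ge W(\Theta')+1/2$. Let $U$ be the minimum number of useful cells over all $\Theta'\subseteq\Theta$.

**Lemma 3.** *A mechanism with at most $Q$ expected queries has $\mathbb E[\mathrm{OPT}-\mathrm{SW}]\ge\frac\eta2(\mathbb E[U]-Q-n)$.*

*Proof.* Write $\Theta=\{c:\xi_c\le\eta\}$, with independent uniform $\xi_c\in[0,1]$. Condition on the rankings, the mechanism's coins, and the answers it receives. Let $\mathcal Q$ be the set of cells in which it queries a pair. The variables $\xi_c$ of the other eligible cells are still independent and uniform.

For $s\in[0,\eta]$, put $\Theta_s=(\Theta\cap\mathcal Q)\cup\{c\notin\mathcal Q:\xi_c\le s\}$, and let $f(s)$ be the conditional expectation of $W(\Theta_s)$. Since $W$ is monotone and $\Theta_s\subseteq\Theta$, we have, in conditional expectations,
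$$f'(s)=\sum_{\text{eligible }c\notin\mathcal Q}\mathbb E\big[W(\Theta_s\cup\{c\})-W(\Theta_s\setminus\{c\})\big]\ge\tfrac12\big(\mathbb E[U]-|\mathcal Q|\big).$$
The conditional expected optimum is $f(\eta)$. The output has at most $n$ pairs, so its conditional expected welfare is at most $f(0)+\eta n/2$. Integrate over $s$ and remove the conditioning. ∎

Let $t_0=1000$ and $t_{\ell+1}=16^{t_\ell}$. Choose the largest $K$ with $t_K^4\le\min\{n,1/\varepsilon\}$. Induction gives $8t_\ell\le\mathrm{tower}(\ell+4)$, so $K\ge\log^*\min\{n,1/\varepsilon\}-O(1)$. We may assume that $K$ exists and $K\ge8$, as otherwise the theorem is trivial.

The rankings are uniform. Cell $0$ consists of the first $t_0$ positions. For $1\le\ell\le K$, cell $\ell$ consists of the positions in $(t_{\ell-1},t_\ell]$; these are the eligible cells. The remaining positions form cell $K+1$. Cell $\ell$ has base value $K+1-\ell$, and $\eta=t_K^{-3}$. The resulting distribution is exchangeable.

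**Lemma 4.** $\mathbb E[U]\ge Kn/2$.

*Proof.* Suppose that the event of Lemma 1 holds with $\rho=10$ and $D=1000$. Fix $\Theta'\subseteq\Theta$ and an optimal perfect matching $\mu$ for it. Draw an arc $i\to i'$ whenever $\mu(i')$ lies in cell $0$ of $i$. A nonempty set $A$ with no outgoing arcs has $|\Gamma(A)|\le|A|$, and hence $|A|\ge0.9n$. Thus there is a unique sink strongly connected component $Z$. It has at least $0.9n$ agents and is reachable from every agent.

Call an agent *plain* if she has no cell in $\Theta$. Call an item *$\ell$-unpopular* if nobody ranks it in the first $t_{\ell-1}$ positions. We claim that cell $\ell$ of a plain agent $i\in Z$ is useful if it contains an $\ell$-unpopular item $j$ held by a plain agent $i'$.

Take a simple path from $i'$ to $i$, with $q\ge0$ arcs. Its agents currently have total value at most $(K+1-\ell)+q(K+1)$. Give $j$ to $i$, and give every other agent on the path the item of her successor. With the new bonus, their total value is $q(K+1)+(K+1-\ell)+1/2$. This proves the claim.

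We now count the eligible cells to which the claim does not apply.

- Failure of the expansion event accounts for at most $K$ cells in expectation. Agents outside $Z$ account for at most $0.1Kn$.
- Put $t=t_{\ell-1}$. The number $Y$ of $\ell$-unpopular items has mean $n(1-t/n)^n\ge ne^{-2t}\ge2^t$. Its indicators are pairwise negatively correlated, so $\Pr[Y<ne^{-2t}/2]\le4\cdot2^{-t}$ by Chebyshev's inequality. Given the first $t$ positions of all rankings, cell $\ell$ of an agent is a uniform subset of her remaining items. It therefore has no $\ell$-unpopular item with probability at most $4\cdot2^{-t}+\exp(-(16^t-t)e^{-2t}/2)<0.1$. This accounts for at most $0.1Kn$ cells in expectation.
- Let $d_j$ count the agents who rank $j$ in their top $t_K$, so that $\mathbb E[d_j^2]\le2t_K^2$. At most $|\Theta|$ agents are not plain. By Cauchy–Schwarz, at most $K|\Theta|+(|\Theta|\sum_jd_j^2)^{1/2}$ eligible cells belong to such an agent or contain an item that she holds. The expectation of this bound is at most $\eta K^2n+n(2\eta Kt_K^2)^{1/2}\le0.2n$.

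None of these bounds depends on $\Theta'$, and their sum is at most $Kn/2$. ∎

If $Q\le Kn/4$, Lemmas 3 and 4 give an expected loss of at least $\eta Kn/16$. Since $\mathrm{OPT}\le2Kn$, the distortion is at least $1+\eta/32>1+t_K^{-4}\ge1+\varepsilon$. This proves Theorem 2. ∎

## 4 The Hub Mechanism

This section proves our main result.

**Theorem 5.** *For every $\varepsilon\in[0,1]$, there is a deterministic, polynomial-time, prior-independent mechanism that satisfies $\mathrm{OPT}\le(1+\varepsilon)\mathrm{SW}$ for all quotas and all valuation profiles. If the agents draw their valuations independently from exchangeable distributions, it makes $O(m+n\log^*\min\{n,1/\varepsilon\})$ queries, both in expectation and with probability $1-O(1/m)$.*

Theorems 2 and 5 give the tradeoff stated in the abstract. For one-to-one matching with exchangeable distributions and sufficiently large $k$, the optimal distortion with $kn$ expected queries is $1+1/\mathrm{tower}(\Theta(k))$.

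We first design the *Hub mechanism*, which solves instances truncated at a depth $D$. When $D\ge m$, the truncation has no effect.

**Theorem 6.** *Let $D<2m$ be a power of two, and suppose that all $D$-long pairs are known to have value zero. The Hub mechanism returns an optimal matching in polynomial time. For any fixed sorted values and independent uniform rankings, it makes $O(m+n\log^*D)$ queries with probability at least $1-2/m$.*

The proof occupies Sections 4.1–4.4. Section 4.5 derives Theorem 5.

### 4.1 The Mechanism

**Breaking ties.** The mechanism adds $\delta2^{-(im+r)}$ to $a_i(r)$, where $\delta>0$ is a symbolic infinitesimal. An optimal matching for the perturbed values is optimal for the original ones. Once the sorted values are fixed, a sufficiently small real $\delta$ gives the same comparisons between matchings for all rankings. We may thus assume that the $a_i(r)$ are positive and strictly decreasing in $r$, and that no nontrivial combination of them with coefficients in $\{-1,0,1\}$ is zero.

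**Hubs.** For $i\in N_t$, the *anchor* $c_i(t)=a_i(tb_i+1)$ bounds the values of all $t$-long pairs of $i$. A *hub* $h$ of level $t_h$ has member agents and member items. It optimistically offers every member agent $i$ every member item at weight $c_i(t_h)$. Agents and items that use a hub too often are released from it, after which more of their pairs may need to be queried.

**Parameters.** Let $T^*$ be a sufficiently large absolute constant, and let $T_0=D$. As long as $T_\ell>T^*$, put $\Lambda_\ell=\log_2T_\ell$, and let $T_{\ell+1}$ be the least power of two that is at least $\Lambda_\ell^{32}$. The sequence stops at some $T_\kappa\le T^*$, with $\kappa=O(\log^*D)$.

For $\ell<\kappa$, the *levels* of *block* $\ell$ are the powers of two in $[T_{\ell+1},T_\ell)$. Within a block we write $\Lambda=\Lambda_\ell$. The block has the following hubs, each with two size parameters $\alpha_h,\gamma_h$ and an overhead factor $\omega_h=\Lambda^2$.

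| Type | Levels $t$ | $\alpha_h$ | $\gamma_h$ |
|---|---|---|---|
| low | those of the form $T_{\ell+1}2^{q\lceil\Lambda/6\rceil}$, $q=0,1,\dots$ | $m\Lambda^{-25}$ | $mT_\ell^{-1/5}/t$ |
| middle | all | $m\Lambda^2/t$ | $m\Lambda^2/t$ |
| high | all | $m\Lambda^{-10}/t$ | $m\Lambda^{-10}$ |

A block has at most $\Lambda$ levels, but at most six low hubs. Only the low hubs need anchors from all agents. We denote the middle and high hubs of level $t$ by $\mathrm{mid}(t)$ and $\mathrm{hi}(t)$. We denote by $\mathrm{lo}(t)$ the low hub with the largest level $\tau\le t$. It lies in the same block, and $t/\tau\le T_\ell^{1/6}$.

Comparisons between powers of $\Lambda$, $\ln\Lambda$, and $T_\ell=2^\Lambda$ will hold because $T^*$ is large. In particular, $\Lambda_\ell$ at least halves from one block to the next, and
$$\sum_h\frac1{\omega_h}\le\sum_\ell\frac3{\Lambda_\ell}\le\frac14,\qquad \omega_h\max\{\alpha_h,\gamma_h\}\le m\Lambda^{-8},\qquad \ln\frac{em}{\min\{\alpha_h,\gamma_h\}}\le2\Lambda. \tag{2}$$
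Since $T^*<T_\ell<2m$, we also have
$$\tfrac13m\Lambda^{-24}\ge mT_\ell^{-1/4}\ge m\Lambda^4/T_\ell\ge\tfrac12(\log_2 2m)^4\ge20\ln m. \tag{3}$$

**Membership.** Each hub $h$ keeps a set $A_h$ of released agents and a set $C_h$ of released items. Its member items are those outside $C_h$. The member agents of a low hub are those in $N_{t_h}\setminus A_h$. The member agents of a middle or high hub are those in $(N_{t_h}\cap A_{\mathrm{lo}(t_h)})\setminus A_h$. Hub $h$ *covers* a pair if the pair is $t_h$-long and both of its endpoints are members.

> **Algorithm 1: The Hub Mechanism**
>
> Start with all $A_h$ and $C_h$ empty. Each hub has a counter for every agent and every item, initially zero. Repeat the following round.
>
> 1. For every hub $h$, query the anchor $c_i(t_h)$ of each member agent. Query every $D$-short pair that no hub covers.
> 2. Compute a maximum-weight perfect matching using the following options. A pair of known value can be used with weight $v_{ij}$. Any member agent $i$ and member item $j$ of a hub $h$ can be matched *through $h$* with weight $c_i(t_h)$.
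> 3. If the matching uses no hub, return it.
> 4. For each pair matched through a hub $h$, increment both of its counters at $h$.
> 5. For every hub $h$, add to $A_h$ each agent $i$ whose counter is at least $mb_i/(\omega_h\alpha_h)$. Add to $C_h$ each item whose counter is at least $m/(\omega_h\gamma_h)$.

After Step 1, every pair is known or covered, so it is available with weight at least its true value. The returned matching is therefore optimal. Every other round increments a counter that is below its threshold, and all thresholds are polynomial in $m$. Hence the running time is polynomial. It remains to bound the number of queries.

### 4.2 Bounding the Released Sets

A *certificate* consists of an optimal solution $(u,p)$ of (1) and, for every hub $h$, sets $A_h^*,C_h^*$ with $b(A_h^*)\le\alpha_h$ and $|C_h^*|\le\gamma_h$ such that
$$u_i+p_j>c_i(t_h)\qquad\text{for all }i\in N_{t_h}\setminus A_h^*\text{ and }j\notin C_h^*. \tag{4}$$
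The mechanism does not know these sets. Nevertheless, the sets that it releases are not much larger.

**Lemma 7.** *If a certificate exists, then $b(A_h)\le\omega_h\alpha_h$ and $|C_h|\le\omega_h\gamma_h$ for every hub throughout the execution.*

*Proof.* At each hub $h$, *mark* the counters of $A_h^*$ and $C_h^*$. We claim that if some hub is used $z$ times in a round, the marked counters increase by at least $z$ in total.

Let $\mu$ be the matching of that round and $\mu^*$ a true optimal perfect matching, both viewed as bijections from slots to items. Consider the cycles of the permutation $(\mu^*)^{-1}\mu$ of the slots. If two slots in one cycle use the same hub, exchange their items in $\mu$. This is allowed because a hub joins all its members. It changes neither the weight nor the counter increments, and it splits the cycle. We may thus assume that each cycle uses each hub at most once. At least $z$ cycles then use a hub.

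Let $Z$ be such a cycle. Since $\mu(Z)=\mu^*(Z)$, the mechanism could have used $\mu^*$ on $Z$, with weights at least the true values. Writing $i(s)$ for the owner of slot $s$, complementary slackness shows that the weight of $\mu$ on $Z$ is at least
$$\sum_{s\in Z}v_{i(s),\mu^*(s)}=\sum_{s\in Z}\big(u_{i(s)}+p_{\mu(s)}\big).$$
A pair used with its known value has weight at most $u_i+p_j$. By (4), a hub pair with two unmarked counters has weight strictly below $u_i+p_j$. So some hub pair of $Z$ increments a marked counter, which proves the claim.

By (2), the threshold of agent $i$ is at least $b_i$, and that of an item is at least $1$. No counter can therefore exceed twice its threshold. Hence the marked counters sum to at most $\sum_h4m/\omega_h\le m$. By the claim, each hub is used at most $m$ times in the whole execution. The release rule now gives $b(A_h)\cdot m/(\omega_h\alpha_h)\le m$ and $|C_h|\cdot m/(\omega_h\gamma_h)\le m$. ∎

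### 4.3 The Existence of a Certificate

Low hubs are naturally certified by the lowest optimal prices, and high hubs by the highest. A certificate needs one price vector for both. We obtain it by alternating between the two extremes, while keeping the inequalities established so far as additional constraints.

For every level $t$ and $i\in N_t$, fix a *reference value* $\hat c_i(t)$ strictly between $c_i(t)$ and $a_i(tb_i)$. Choose these one at a time, each outside the rational span of the sorted values and the earlier choices. They do not depend on the rankings.

A *background* is a set $g$ of constraints of the form $u_i+p_j\ge\hat c_i(t)$. Let $\mathrm{LP}(g)$ be program (1) with these constraints added. Its *low solution* maximizes $\sum_iu_i$ among optimal solutions, and its *high solution* maximizes $\sum_jp_j$. Remaining ties are broken lexicographically. For the solution under consideration, let $B=\{(i,j):u_i+p_j=v_{ij}\}$ be the set of *binding* pairs.

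**Lemma 8.** *In the low solution, every item belongs to at most two binding pairs. In the high solution, every agent $i$ belongs to at most $b_i+1$ binding pairs.*

*Proof.* Form a multigraph on the agents, the items, and a root. It has an edge for each binding pair, an edge for each tight background constraint, and an edge from the root to each vertex whose variable is zero. Along any cycle, the alternating sum of the right-hand sides is zero. The reference values in this sum must cancel, and no nontrivial signed sum of distinct sorted values is zero. Thus every binding pair is a bridge.

Fix an integral optimal solution $\nu$ of the matching program dual to $\mathrm{LP}(g)$, in which background constraints appear as extra edges. Suppose that item $j$ has three binding pairs in the low solution. At least two are outside $\nu$, and one of these separates from $j$ a component $Z$ that does not contain the root.

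All variables in $Z$ are positive, so $\nu$ saturates its vertices. The edges of $\nu$ are tight, so none of them leaves $Z$. The total quota in $Z$ thus equals its number of items. Raise $u$ and lower $p$ on $Z$ by the same small amount. The only tight edge leaving $Z$ has its agent in $Z$, so feasibility is preserved. The objective is unchanged and $\sum_i u_i$ increases, a contradiction.

If agent $i$ has $b_i+2$ binding pairs in the high solution, again two are outside $\nu$. The same argument applies with the opposite shift. ∎

Given $(u,p)$, call a pair *$t$-threatening* if $i\in N_t$ and $u_i+p_j<\hat c_i(t)$. Such a pair would violate feasibility if it were $t$-short. The next lemma shows that many threatening pairs are unlikely unless there are also many binding ones.

**Lemma 9.** *Fix a background, a level $t$, a set $R$ of pairs, and a choice of the low or the high solution. Let $S$ consist of the $t$-threatening pairs $(i,j)\notin B$ whose agent has at most $tb_i/2$ binding pairs. Then*
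$$Y_R=2^{-|B\cap R|}\exp\Big(\frac t{4m}\sum_{(i,j)\in S\cap R}b_i\Big)\qquad\text{satisfies}\qquad\mathbb E[Y_R]\le1.$$

*Proof.* The *record* of a ranking profile consists of $(u,p)$, the set $B$, and the ranks of the pairs in $B$. It determines $S$. Let $\pi$ be a record that occurs, and let $X$ be a set of pairs disjoint from its set $B$. Define $\Omega(\pi,X)$ as the event that the pairs of $B$ have the recorded ranks and every pair outside $B\cup X$ satisfies $v_{ij}<u_i+p_j$.

By convexity, a lexicographic optimum of a linear program remains optimal when its slack constraints are removed. On $\Omega(\pi,X)$, the program obtained by deleting the constraints $u_i+p_j\ge v_{ij}$ for $(i,j)\in X$ therefore has solution $(u,p)$. Its remaining binding pairs are exactly $B$. Consequently, for fixed $X$, these events are disjoint for different records. Also, $\Omega(\pi,\emptyset)$ is precisely the event that the record is $\pi$.

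Enlarging $X$ enlarges the event. We quantify this for $(i,j)\in S\setminus X$. Put $\Omega'=\Omega(\pi,X\cup\{(i,j)\})$, and call a position of agent $i$ *free* if no pair of $B$ occupies it. If $j$ is exchanged with the item in an earlier free position, that item loses value, so the profile stays in $\Omega'$. For two given positions, this exchange is injective. Hence the distribution of $r_{ij}$ conditional on $\Omega'$ is nonincreasing over the free positions.

At least $tb_i/2$ of the first $tb_i$ positions are free, so $\Pr[r_{ij}\le tb_i\mid\Omega']\ge tb_i/(2m)$. When $r_{ij}\le tb_i$, we have $v_{ij}>\hat c_i(t)>u_i+p_j$, and $\Omega(\pi,X)$ fails. Thus $\Pr[\Omega']\ge e^{tb_i/(2m)}\Pr[\Omega(\pi,X)]$. Adding pairs one at a time gives
$$\Pr[\Omega(\pi,X)]\ge\Pr[\Omega(\pi,\emptyset)]\prod_{(i,j)\in S\cap X}e^{tb_i/(2m)}.$$
Now let $X$ be a uniformly random subset of $R$. By disjointness,
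$$1\ge\mathbb E_X\sum_{\pi:\,B\cap X=\emptyset}\Pr[\Omega(\pi,X)]\ge\sum_\pi\Pr[\Omega(\pi,\emptyset)]\,2^{-|B\cap R|}\prod_{(i,j)\in S\cap R}\frac{1+e^{tb_i/(2m)}}2.$$
The lemma follows from $(1+e^x)/2\ge e^{x/2}$. ∎

We say that $(u,p)$ *fits* hub $h$ if there are sets $A,C$ with $b(A)\le\alpha_h$ and $|C|\le\gamma_h$ such that every $t_h$-threatening pair has its agent in $A$ or its item in $C$. These sets satisfy (4).

**Lemma 10.** *Fix a background and a hub with parameters $t,\alpha,\gamma$. Put $\theta=t\alpha\gamma/m$.*

*(a) For a low hub, the low solution fails to fit with probability at most $e^{-\theta/16}$.*

*(b) For a high hub, the high solution fails to fit with probability at most $e^{-\theta/16}$.*

*(c) For a middle hub, the probability that some feasible solution of (1) fails to fit is at most $m^2e^{-\theta/2}$.*

*Proof.* Suppose that $(u,p)$ does not fit. Let $C'$ consist of the $\lfloor\gamma\rfloor+1$ cheapest items, and let $j^*$ be the most expensive of them. Let $A'$ be the set of agents who form a threatening pair with $j^*$. The sets $A'$ and $C'\setminus\{j^*\}$ meet every threatening pair, so $b(A')>\alpha$. We have obtained a rectangle $A'\times C'$ of threatening pairs with $b(A')>\alpha$ and $|C'|>\gamma$. By (2), each side has at most $e^{2\Lambda q}$ choices of a given total quota or size $q$.

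(a) Put $q=|C'|$ and $R=[n]\times C'$. Lemma 8 gives $|B\cap R|\le2q$ and $|B|\le2m$. The agents with more than $tb_i/2$ binding pairs therefore have total quota at most $4m/t\le\alpha/2$. Since $tb_i<m$ on $A'$, omitting a binding pair of the rectangle reduces the exponent in $Y_R$ by at most $1/4$. Hence
$$Y_R\ge2^{-2q}\exp\Big(\frac{t\alpha q}{8m}-\frac q2\Big)\ge\exp\Big(q\Big(\frac{t\alpha}{8m}-2\Big)\Big).$$
Apply Lemma 9 and Markov's inequality to each fixed choice of $C'$. As $t\alpha/m\ge\Lambda^7$, the union bound is at most $\exp(-qt\alpha/(16m))\le e^{-\theta/16}$.

(b) Put $q=b(A')$ and $R=A'\times[m]$. By Lemma 8, each agent has at most $2b_i\le tb_i/2$ binding pairs, and $|B\cap R|\le2q$. As above, $Y_R\ge\exp(q(t\gamma/(4m)-2))$. Since $t\gamma/m\ge\Lambda^{22}$, the union bound over $A'$ is at most
$$\sum_{q>\alpha}\exp\big(-qt\gamma/(8m)\big)\le e^{-\theta/16}.$$

(c) By feasibility, the rectangle contains no $t$-short pair. For fixed sets with $b(A')=q$ and $|C'|=q'$, this has probability at most $e^{-tqq'/m}$. Here $tqq'/m\ge\Lambda^2\max\{q,q'\}$, and there are at most $e^{2\Lambda(q+q')}$ choices. Each of the at most $m^2$ pairs $(q,q')$ thus contributes at most $e^{-\theta/2}$. ∎

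**Lemma 11.** *A certificate exists with probability at least $1-1/m$.*

*Proof.* Start with the empty background, and process the blocks in the order $\ell=0,1,\dots,\kappa-1$. In each block, first take the low solution of the current program. For each low hub of the block, choose sets $A_h^*,C_h^*$ witnessing that this solution fits, and add the constraints
$$u_i+p_j\ge\hat c_i(t_h)\qquad(i\in N_{t_h}\setminus A_h^*,\ j\notin C_h^*).$$
Then take the high solution of the new program and do the same for the high hubs.

Each batch of constraints is satisfied by a current optimal solution, so the optimal value remains OPT. If all steps succeed, any final optimal solution is optimal for (1) and satisfies (4) for all low and high hubs. By Lemma 10(c) and (3), it also fits any given middle hub, except with probability $m^{-8}$.

The backgrounds in this construction depend on the rankings, so we take a union bound over all that could arise. A hub has at most $e^{\phi(\alpha_h)+\phi(\gamma_h)}$ choices of sets. The logarithm of the number of choices for the low hubs of a block is at most $12\phi(m\Lambda^{-25})\le m\Lambda^{-24}$. Including its high hubs, it is at most $m\Lambda^{-24}+2\Lambda\phi(m\Lambda^{-10})\le m\Lambda^{-8}$. For $\ell\ge1$, we have $T_\ell<2\Lambda_{\ell-1}^{32}$, so the blocks before $\ell$ contribute at most
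$$\sum_{\ell'<\ell}m\Lambda_{\ell'}^{-8}\le2m\Lambda_{\ell-1}^{-8}\le3mT_\ell^{-1/4}.$$
The final bound also holds for $\ell=0$. By Lemma 10 and (3), the probabilities of failing at a given low hub and at a given high hub of block $\ell$ are at most
$$\exp\big(3mT_\ell^{-1/4}-\tfrac1{16}mT_\ell^{-1/5}\Lambda^{-25}\big)\qquad\text{and}\qquad\exp\big(2m\Lambda^{-24}-\tfrac1{16}m\Lambda^{-20}\big),$$
respectively. Both are at most $m^{-20}$. There are at most $3\log_2 2m$ hubs, and the lemma follows. ∎

### 4.4 Counting the Queries

Assume that a certificate exists. Let $A_h,C_h$ be the final released sets, whose sizes are bounded by Lemma 7.

There are at most $T^*m$ pairs that are $T_\kappa$-short, and the low hubs need at most $6\kappa n$ anchors. We charge every other query to a level $t$. The anchors of $\mathrm{mid}(t)$ and $\mathrm{hi}(t)$ cost at most $|A_{\mathrm{lo}(t)}|\le m\Lambda^{-23}$.

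Now consider a pair with $tb_i<r_{ij}\le2tb_i$ that is uncovered in some round. Since $\mathrm{lo}(t)$ does not cover it, either its item or its agent has been released from that hub. In the latter case, both $\mathrm{mid}(t)$ and $\mathrm{hi}(t)$ must also have released an endpoint. Released sets only grow, so the pair lies in one of
$$[n]\times C_{\mathrm{lo}(t)},\qquad A_{\mathrm{lo}(t)}\times C_{\mathrm{mid}(t)},\qquad A_{\mathrm{mid}(t)}\times C_{\mathrm{hi}(t)},\qquad A_{\mathrm{hi}(t)}\times[m].$$
The last rectangle contains at most $2t\,b(A_{\mathrm{hi}(t)})\le2m\Lambda^{-8}$ pairs that are $2t$-short. For the first three rectangles $A\times C$, the quantity $t\,b(A)|C|/m$ is at most $m\Lambda^2T_\ell^{-1/30}$, $m\Lambda^{-19}$, and $m\Lambda^{-4}$, respectively. All three are at most $m\Lambda^{-4}$.

For fixed $A$ and $C$, the number $Y$ of $2t$-short pairs in $A\times C$ is a sum of independent hypergeometric variables, with $\mathbb E[Y]\le2t\,b(A)|C|/m$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial [16, Theorem 4]. Thus $\mathbb E[e^Y]\le e^{2\mathbb E[Y]}$, and for sets of the above sizes,
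$$\Pr[Y>5m\Lambda^{-4}]\le\exp(-m\Lambda^{-4}).$$
By (2), each rectangle has at most $\exp(2\phi(m\Lambda^{-8}))\le\exp(m\Lambda^{-7})$ choices. By (3), with probability at least $1-1/m$, the bound $Y\le5m\Lambda^{-4}$ holds for all choices at all levels.

On this event, each level costs at most $16m\Lambda^{-4}$ queries. All levels together cost at most $\sum_\ell16m\Lambda_\ell^{-3}\le m$. With Lemma 11, the total is at most $(T^*+1)m+6\kappa n$ with probability at least $1-2/m$. This proves Theorem 6. ∎

### 4.5 Choosing the Depth

*Proof of Theorem 5.* Condition on the sorted values. There are only $nm$ pairs, so events of probability $O(1/m)$ add $O(n)$ to the expected number of queries.

If $D$ is the least power of two that is at least $m$, Theorem 6 gives an exact mechanism with $O(m+n\log^*m)$ queries. This is $O(m+n\log^*n)$, as seen by separating the cases $m\le n^2$ and $m>n^2$. We use this mechanism when $\varepsilon<1/n$.

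Otherwise, put $\rho=10/\varepsilon$, and let $D$ be the least power of two that is at least $\rho^3$. If $D\ge m$, the exact mechanism again meets the bound. If $D<m$, run the Hub mechanism with all $D$-long values replaced by zero. Let $W$ be the truncated welfare of its output, so that $\mathrm{SW}\ge W$. We now test, without further queries, whether this output is good enough.

Give each pair its largest available weight in the last round, set $\delta=0$, and compute an optimal dual solution $(u,p)$ for these weights. It has value $W$ and is feasible for the truncated instance. For $i\in N_D$, let $\underline p_i$ be the lowest price among her top $Db_i$ items. Each of her $D$-long pairs has $v_{ij}\le u_i+\underline p_i$. For any $\lambda\ge0$, adding $(\underline p_i-\lambda)^+$ to each such $u_i$ and raising all prices to at least $\lambda$ therefore gives a feasible solution for the original instance. Hence $\mathrm{OPT}\le W+\Delta(\lambda)$, where
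$$\Delta(\lambda)=\sum_{i\in N_D}b_i(\underline p_i-\lambda)^++\sum_j(\lambda-p_j)^+.$$
The mechanism minimizes this piecewise linear function. If the minimum is at most $\varepsilon W$, it returns its matching. Otherwise it queries every pair and returns an optimal matching. The welfare guarantee thus holds on every profile.

It remains to show that the test succeeds on the event of Lemma 1. Put $A_y=\{i\in N_D:\underline p_i>y\}$ and $P_y=\{j:p_j>y\}$, so that $\Gamma(A_y)\subseteq P_y$. Let
$$\lambda=\inf\{y\ge0:\rho\,b(A_y)\le(1-1/\rho)m\}.$$
For $y>\lambda$, expansion gives $b(A_y)\le|P_y|/\rho$. For $0\le y<\lambda$, it gives $|P_y|\ge(1-1/\rho)m$, and so $m-|P_y|\le|P_y|/(\rho-1)$. Therefore
$$\Delta(\lambda)=\int_\lambda^\infty b(A_y)\,dy+\int_0^\lambda(m-|P_y|)\,dy\le\frac1{\rho-1}\sum_jp_j\le\varepsilon W.\qquad∎$$

## 5 Unbiased Favorites

We now assume only the UF property, which leaves the rest of each ranking arbitrary. A number of queries per slot that is independent of the market size still gives distortion close to $1$.

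**Theorem 12.** *For every $\varepsilon\in(0,1]$, there is a deterministic prior-independent mechanism that asks each agent $i$ at most $O(b_i/\varepsilon^3)$ queries and has distortion at most $1+\varepsilon$ under independent UF distributions.*

*Proof.* Query the top $b_i$ values of each agent, and let $f_i$ be their sum. Ignore agents with $f_i=0$. Put $\beta=1/\lceil9/\varepsilon\rceil$ and $s_i=\beta f_i/b_i$. We run an auction among the slots, starting from zero prices. The *surplus* of item $j$ for agent $i$ is $v_{ij}-p_j$.

An empty slot of agent $i$ considers her favorites and, for each $q=0,\dots,1/\beta-1$, her highest-ranked item with price in $[qs_i,(q+1)s_i)$. This takes at most $1/\beta$ new queries. Non-favorite items are worth at most $f_i/b_i$. Thus every item either has nonpositive surplus, or has surplus at most $s_i$ above that of the best candidate.

If the best candidate has surplus below $s_i$, the slot retires. Otherwise it *bids*: it takes this item from its current slot, if any, and raises the price by $s_i$. An agent who has made $b_i/\beta^2$ bids is *exhausted* and bids no more. The auction ends when every slot of a non-exhausted agent is filled or retired. Agent $i$ answers $O(b_i/\beta^3)$ queries.

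Every item with a positive price is held at nonnegative surplus, so
$$\mathrm{SW}\ge\sum_jp_j\ge\frac1\beta\sum_{i\text{ exhausted}}f_i.$$
Prices only increase. Hence each slot of a non-exhausted agent $i$ ends with surplus at least $v_{ij}-p_j-2s_i$ for every $j$, where a retired slot has surplus zero. Sum this over an optimal matching, and bound the value of each exhausted agent by $f_i$. We obtain
$$\mathrm{OPT}\le(1+\beta)\,\mathrm{SW}+2\beta\sum_if_i.$$
Under UF distributions, the Random Survivors mechanism of [8, Section 3.2] gives each agent each favorite item with probability at least $1-1/e$, whatever her values. Thus $\mathbb E[\sum_if_i]\le\frac e{e-1}\mathbb E[\mathrm{OPT}]$. The distortion is at most $(1+\beta)/(1-4\beta)\le1+\varepsilon$. ∎

The iterated-logarithmic bound, on the other hand, does not extend to this class.

**Theorem 13.** *If $\min\{n,1/\varepsilon\}$ exceeds an absolute constant, there is a UF distribution, shared by all agents of a one-to-one instance, on which any randomized mechanism with distortion at most $1+\varepsilon$ makes $\Omega(n\min\{n,1/\varepsilon\})$ queries in expectation, even if it knows the distribution.*

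*Proof.* Let $K=\lfloor\min\{n,10^{-4}/\varepsilon\}\rfloor\ge512$. Partition the items into $K$ groups of size at most $2n/K$. Each agent has a uniformly random favorite, which forms an ineligible cell of value $K+1$. Her other items in group $\ell$, if any, form an eligible cell of base value $K-\ell$ and are ranked in uniformly random order. We apply Lemma 3 with $\eta=1/(8K)$.

Let $J$ be the set of items that are nobody's favorite, and put $z=(|J|-|\Theta|)^+$. Then $\mathbb E[z]\ge n/4-n/8=n/8$. Fix $\Theta'\subseteq\Theta$ and an optimal perfect matching for it. At least $z$ items of $J$ are held by plain agents, and these items meet at least $zK/(2n)$ groups.

Their holders can exchange them without changing the welfare. So each holder has a useful cell for each of these groups. This gives $U\ge z^2K/(2n)$, and $\mathbb E[U]\ge Kn/128$ by Jensen's inequality.

With at most $Kn/512$ expected queries, the expected loss is therefore at least $n/4096$. Since $\mathrm{OPT}\le2Kn$, the distortion is at least $1+1/(8192K)>1+\varepsilon$. ∎

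## 6 Open Problems

Theorems 2 and 5 determine the average number of queries per agent in one-to-one matching with exchangeable values, up to a constant factor. If *every* agent may be asked at most $k$ queries, the tradeoff remains open; Theorem 12 gives distortion $1+O(k^{-1/3})$ for large $k$. It is also open whether the lower bound of Theorem 2 holds when each agent's values are i.i.d., and how far the $O(m)$ term can be reduced for large quotas. For UF distributions, the exponent of $1/\varepsilon$ lies between $1$ and $3$.

Finally, we have assumed that rankings and values are reported truthfully. The ordinal mechanisms of [8] are Bayesian incentive compatible, and we make no such claim for ours. Can an incentive-compatible mechanism with payments find the optimal matching within the same query bound?

## References

[1] G. Amanatidis, G. Birmpas, A. Filos-Ratsikas, and A. A. Voudouris. Peeking behind the ordinal curtain: Improving distortion via cardinal queries. *Artificial Intelligence*, 2021.

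[2] G. Amanatidis, G. Birmpas, A. Filos-Ratsikas, and A. A. Voudouris. A few queries go a long way: Information-distortion tradeoffs in matching. *Journal of Artificial Intelligence Research*, 74:227–261, 2022.

[3] G. Amanatidis, G. Birmpas, A. Filos-Ratsikas, and A. A. Voudouris. Don't roll the dice, ask twice: The two-query distortion of matching problems and beyond. arXiv:2203.01872.

[4] S. Assadi, S. C. Liu, and R. E. Tarjan. An auction algorithm for bipartite matching in streaming and massively parallel computation models. *SOSA*, 2021.

[5] D. P. Bertsekas. The auction algorithm: A distributed relaxation method for the assignment problem. *Annals of Operations Research*, 14:105–123, 1988.

[6] R. Bruce, M. Hoffmann, D. Krizanc, and R. Raman. Efficient update strategies for geometric computing with uncertainty. *Theory of Computing Systems*, 2005.

[7] I. Caragiannis and K. Fehrs. Beyond the worst case: Distortion in impartial culture electorates. arXiv:2307.07350.

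[8] I. Caragiannis, V. Gkatzelis, and S. Homrighausen. The distortion of prior-independent $b$-matching mechanisms. arXiv:2602.11404, 2026.

[9] I. Caragiannis, K. Mehlhorn, and N. Rathi. Welfare-optimal serial dictatorships have polynomial query complexity. arXiv:2407.04474.

[10] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.

[11] G. Demange, D. Gale, and M. Sotomayor. Multi-item auctions. *Journal of Political Economy*, 1986.

[12] R. Duvignau, N. Gillet, and R. Klasing. Greediness is not always a vice: Efficient discovery algorithms for assignment problems. arXiv:2410.09434.

[13] M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid. On linear programs with random costs. *Mathematical Programming*, 1986.

[14] S. Ebadian and N. Shah. Every bit helps: Achieving the optimal distortion with a few queries. *AAAI*, 2025.

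[15] A. Frieze and G. B. Sorkin. The probabilistic relationship between the assignment and asymmetric traveling salesman problems. *SIAM Journal on Computing*, 2007.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[17] T. Ma, V. Menon, and K. Larson. Improving welfare in one-sided matching using simple threshold queries. arXiv:2011.13977.

[18] L. S. Shapley and M. Shubik. The assignment game I: The core. *International Journal of Game Theory*, 1971.

[19] Optimal query-distortion tradeoffs for matching and voting. arXiv:2612.16854, 2026.
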